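# A Correction and a Short Convergence Proof for Block Subgradient Greedy Kaczmarz Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai and Li proposed a block greedy Kaczmarz method for nonsmooth equations arising in robotic grasping, and stated that it converges with an explicit mean-square contraction factor. We show that this theorem is false as published. The method scores each block by one representative equation, and it can ignore an unsolved block forever. If each block is instead scored by all of its equations, we prove the full conclusion by one application of the Pythagorean theorem and an averaging inequality. The assumptions are a tangential cone condition, generalized Jacobians with full column rank and nonzero rows, well-conditioned selected blocks, and iterates that stay in a compact domain. The estimate holds for every realization, needs no cluster-consistency assumption, and is at least as sharp as the published one. The same argument gives a corrected estimate for the unmodified method.

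**Keywords:** Kaczmarz method; nonsmooth equations; complementarity problem; tangential cone condition; counterexample

**MSC:** 65H10; 90C33

## 1. Introduction

Contact forces and displacements in a robotic grasp are complementary quantities. Once friction is linearized, they solve a linear complementarity problem, which can be rewritten as a nonsmooth system $\Phi(z)=0$. A Kaczmarz method treats this system by linearizing a few equations at a time, so its convergence depends on how those equations are chosen.

For linear systems, Bai and Wu [1] introduced a greedy threshold that restricts random selection to rows with large normalized residuals. Su, Han, Zeng and Xie [2] observed that every row passing this threshold gives the required decrease, so that expectations are unnecessary. Needell and Tropp [3] analyzed block steps by an orthogonal splitting of the error. Liu and Gu [4] combined block steps with greedy random selection, Sun and Qin [5] selected blocks by the size of the block residual, and Jiang, Zhang and Yin [6] formed blocks by K-means clustering.

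For smooth nonlinear systems, Wang, Li, Bao and Gao [7] analyzed single-row steps under the tangential cone condition. Zhang, Li and Tang [8, Lemma 6] estimated the pseudoinverse block step by expanding the squared error. Zhang and Li [9, Theorem 3] used that estimate to obtain a deterministic bound for a greedy block method. Ai and Li [10] then proposed the K-means block method BNSNGRK_k for nonsmooth systems, together with a multi-step variant. Their main result is the convergence theorem [10, Theorem 1].

That theorem cannot be proved as stated, because both its estimate and its convergence assertion fail. We give a linear counterexample with an open set of bad starting points, and a second counterexample that comes from a complementarity problem. We then change only the score used to select a block, and prove the entire conclusion under the working assumptions of [10], listed as (H1)–(H3) below. The multi-step theorem also fails as published. Its repair requires, in addition, that the residual and Jacobian be recomputed at each inner step.

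The two devices in our proof are borrowed: the orthogonal splitting from [3, Lemma 2.1], and the removal of expectations from [2]. Scoring whole blocks is also an established idea [4,5]. What we add, besides the counterexamples, is a bound for the nonlinear error in terms of the same projection that measures the progress of the step. This replaces the pseudoinverse expansions of [8,10] and the cluster estimates of [10].

Section 2 states the assumptions. Section 3 describes the two selection rules and proves the convergence results. Section 4 contains the counterexamples, and Section 5 concludes.

## 2. Problem Description and Preliminaries

The linear complementarity problem asks for $z\ge0$ such that $w=Mz+q\ge0$ and $w^Tz=0$. Its Fischer–Burmeister reformulation is $\Phi(z)=0$, where

$$\phi_j(z)=\sqrt{w_j^2+z_j^2}-w_j-z_j .$$

As in the theorems of [10], we allow a general map $\Phi=(\phi_1,\dots,\phi_m)^T$. It is locally Lipschitz near a compact set $\mathbb D\subset\mathbb R^n$ and has a zero $z^*\in\mathbb D$.

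We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the Moore–Penrose inverse. A subscript $S$ selects the rows indexed by $S$. The condition numbers are

$$\kappa_2(A)=\|A\|\,\|A^\dagger\|,\qquad \kappa_F(A)=\|A\|_F\,\|A^\dagger\|.$$

**Definition 1** ([11]). The generalized Jacobian $\partial\Phi(z)$ is the convex hull of all limits of Jacobians $\Phi'(y)$, as $y\to z$ through points of differentiability.

The map $\partial\Phi$ is locally bounded and has a closed graph [11, Proposition 2.6.2]. Hence $\mathcal J=\bigcup_{z\in\mathbb D}\partial\Phi(z)$ is compact. This is the only cited fact used in our proofs.

The statement of [10, Theorem 1] leaves several assumptions to the surrounding definitions and lemmas. We make them explicit.

- **(H1)** There is $\eta\in[0,1/2)$ such that, for all $z\in\mathbb D$, all $J\in\partial\Phi(z)$ and each row $g_j^T$ of $J$,
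$$|\phi_j(z)-g_j^T(z-z^*)|\le\eta\,|\phi_j(z)|.$$
- **(H2)** Every $J\in\mathcal J$ has full column rank and no zero row.
- **(H3)** The iterates lie in $\mathbb D$, and every block $J_\tau$ used in an update satisfies $2\eta\,\kappa_2^2(J_\tau)<1$.

Assumption (H1) is the tangential cone condition [10, Definition 4] with its second point fixed at $z^*$. It passes from ordinary to generalized Jacobians because the inequality is preserved by limits and by convex combinations in $g_j$. Assumption (H2) is needed in [10] to define the scores and to make the stated factor less than one. The bound in (H3) is a hypothesis of [10, Lemma 5].

That lemma also assumes *consistency*: every row of the selected block lies within distance $\delta_k\|\hat g\|$ of a representative row $\hat g$, where $0\le\delta_k<1$. We do not need this assumption.

## 3. Block Selection Rules and Convergence Analysis

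At the iterate $z^{(k)}$, put $r=\Phi(z^{(k)})$ and take $J=J^{(k)}\in\partial\Phi(z^{(k)})$. As in the analysis of [10], this matrix is treated as exact. One iteration consists of three steps.

1. Partition the rows into nonempty blocks $\tau_1,\dots,\tau_p$. In [10] this is done by K-means, but our proofs allow any partition.
2. Choose nonempty *scoring sets* $S_i\subseteq\tau_i$, put $S=\bigcup_iS_i$, and form
$$d_i=\frac{\|r_{S_i}\|^2}{\|J_{S_i}\|_F^2},\qquad \bar d=\frac{\|r_S\|^2}{\|J_S\|_F^2},\qquad \mathcal U_k=\Big\{i:\ d_i\ge\tfrac12\big(\max_\ell d_\ell+\bar d\,\big)\Big\}.$$
3. Draw $i\in\mathcal U_k$ with probability proportional to $\|r_{S_i}\|^2$. With $\tau^{(k)}=\tau_i$, set
$$z^{(k+1)}=z^{(k)}-J_{\tau^{(k)}}^\dagger\, r_{\tau^{(k)}}.$$

The iteration is defined whenever $r_S\ne0$. We consider two choices of scoring sets.

- **Representative rule.** The set $S_i$ consists of one row of $\tau_i$ nearest to the centroid of that block. This is BNSNGRK_k.
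- **Full-block rule.** We take $S_i=\tau_i$. This is the correction, and it needs no additional evaluation of $\Phi$ or $J$.

Write $e^{(k)}=z^{(k)}-z^*$. The assertion of [10, Theorem 1] is that the representative rule gives $z^{(k)}\to z^*$ and

$$\mathbb E\|e^{(k+1)}\|^2\le\left(1-\frac{c_k\,\mathcal L_k}{(1+\eta)^2\kappa_F^2(J^{(k)})}\right)\mathbb E\|e^{(k)}\|^2, \tag{1}$$

where

$$c_k=\frac{(1-\delta_k)^2}{|\tau^{(k)}|(1+\delta_k)^2}\le1,\qquad \mathcal L_k=1-2\eta\kappa_k^2,\qquad \kappa_k=\kappa_2\big(J^{(k)}_{\tau^{(k)}}\big).$$

The factor in (1) is itself random. We say that (1) holds *pathwise* if it holds with the expectations removed. One may then take expectations with the factor inside, or with any deterministic upper bound for it outside.

All our estimates come from the following lemma, which allows rank-deficient blocks.

**Lemma 1.** *Assume (H1). Let $z\in\mathbb D$, $e=z-z^*$, $r=\Phi(z)$ and $J\in\partial\Phi(z)$. Let $\tau$ be a block with $\Lambda:=(1-\eta)^2-\eta^2\kappa_2^2(J_\tau)\ge0$. Then, for every $T\subseteq\tau$ with $J_T\neq0$,*

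$$\|e-J_\tau^\dagger r_\tau\|^2\le\|e\|^2-\Lambda\,\frac{\|r_T\|^2}{\|J_T\|^2}.$$

**Proof.** Let $v=J_\tau^\dagger J_\tau e$, the orthogonal projection of $e$ onto the row space of $J_\tau$. Then $J_Te=J_Tv$. Since (H1) gives $\|J_Te-r_T\|\le\eta\|r_T\|$, we have

$$(1-\eta)\|r_T\|\le\|J_Te\|\le\|J_T\|\,\|v\|. \tag{2}$$

The new error is $(e-v)+u$, where $u=J_\tau^\dagger(J_\tau e-r_\tau)$. By (H1) and the case $T=\tau$ of (2),

$$\|u\|\le\eta\,\|J_\tau^\dagger\|\,\|r_\tau\|\le\frac{\eta\,\kappa_2(J_\tau)}{1-\eta}\,\|v\|.$$

Both $u$ and $v$ lie in the row space of $J_\tau$, and $e-v$ is orthogonal to it. Therefore

$$\|e-v+u\|^2=\|e\|^2-\|v\|^2+\|u\|^2\le\|e\|^2-\Lambda\,\frac{\|v\|^2}{(1-\eta)^2}.$$

Now apply (2). $\square$

Let $\Lambda_k=(1-\eta)^2-\eta^2\kappa_k^2$. We have $\Lambda_k-\mathcal L_k=\eta(2-\eta)(\kappa_k^2-1)\ge0$, and (H3) gives $\eta^2\kappa_k^2\le\eta/2$. Thus

$$\Lambda_k\ge\mathcal L_k,\qquad \Lambda_k\ge\lambda:=(1-2\eta)(1-\eta/2)>0. \tag{3}$$

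By (H2) and compactness, $K=\max_{J\in\mathcal J}\kappa_F(J)$ is finite.

**Theorem 1.** *Assume (H1)–(H3). At every iteration with $r_S\ne0$, and for every choice of block in $\mathcal U_k$,*

$$\|e^{(k+1)}\|^2\le\left(1-\frac{\theta_k\,\Lambda_k}{(1+\eta)^2\kappa_F^2(J^{(k)})}\right)\|e^{(k)}\|^2,\qquad \theta_k=\frac{\|r_S\|^2/\|J_S\|_F^2}{\|r\|^2/\|J\|_F^2}. \tag{4}$$

*Under the full-block rule, $\theta_k=1$. For that rule, (1) holds pathwise for any $\delta_k\in[0,1)$, and every realization either terminates at $z^*$ or converges to it, with*

$$\|e^{(k)}\|^2\le\left(1-\frac{\lambda}{(1+\eta)^2K^2}\right)^k\|e^{(0)}\|^2. \tag{5}$$

**Proof.** The number $\bar d$ is a weighted average of the $d_i$, so $\max_\ell d_\ell\ge\bar d$. Hence $\mathcal U_k$ is nonempty, and $d_i\ge\bar d$ for each $i\in\mathcal U_k$. Lemma 1 with $T=S_i$, together with $\|J_T\|\le\|J_T\|_F$, gives

$$\|e^{(k)}\|^2-\|e^{(k+1)}\|^2\ \ge\ \Lambda_kd_i\ \ge\ \Lambda_k\bar d\ =\ \theta_k\Lambda_k\frac{\|r\|^2}{\|J\|_F^2}. \tag{6}$$

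By (H1) and (H2),

$$(1+\eta)\|r\|\ge\|Je^{(k)}\|\ge\|e^{(k)}\|/\|J^\dagger\|. \tag{7}$$

Substituting (7) into (6) proves (4).

Under the full-block rule, $S$ contains every row, so $\theta_k=1\ge c_k$. Then (3) and (4) give the pathwise form of (1), and also (5). The iteration can terminate only when $r=0$, and then $e^{(k)}=0$ by (7). $\square$

The same inequalities apply to the published method.

**Corollary 1.** *Assume (H1)–(H3) and use the representative rule. Then (1) holds pathwise at every iteration with $\theta_k\ge c_k$. Along every infinite run, the representative residuals $r_S$ are square summable, and $z^{(k)}\to z^*$ provided that $\sum_k\theta_k=\infty$.*

**Proof.** The first assertion follows from (3) and (4). Summing (6) over $k$ bounds the sum of the $\|r_S\|^2$ by $\lambda^{-1}\|e^{(0)}\|^2\max_{J\in\mathcal J}\|J\|_F^2$. Finally, the factor in (4) is at most $\exp\big(-\lambda\theta_k/((1+\eta)^2K^2)\big)$. $\square$

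The multi-step method of [10] visits all $n_k=|\mathcal U_k|$ candidate blocks in one outer iteration. It keeps $r$ and $J$ fixed while doing so, and Section 4.3 shows that this is a second source of failure.

**Theorem 2.** *Use the full-block rule and visit the blocks of $\mathcal U_k$ in any order, recomputing the residual and generalized Jacobian after each inner step. Assume (H1)–(H3), with (H3) applying to all inner steps. At $z^{(k)}\ne z^*$, let $\nu_k$ be the sum of $\|J^{(k)}_{\tau_i}\|_F^2$ over the blocks with nonzero residual, and let $\Lambda_k$ refer to the first block visited. Then*

$$\|e^{(k+1)}\|^2\le\left(1-\frac{\frac12\big(\|J^{(k)}\|_F^2/\nu_k+1\big)\Lambda_k}{(1+\eta)^2\kappa_F^2(J^{(k)})}\right)\|e^{(k)}\|^2 .$$

*In particular, (5) holds.*

**Proof.** As in [1,2], averaging only over nonzero residuals gives $\max_\ell d_\ell\ge\|r\|^2/\nu_k$. Each $i\in\mathcal U_k$ therefore satisfies

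$$d_i\ge\frac12\left(\frac{\|J\|_F^2}{\nu_k}+1\right)\frac{\|r\|^2}{\|J\|_F^2}.$$

By Lemma 1 and (7), the first inner step already achieves the stated contraction. By Lemma 1, later inner steps do not increase the error. Since $\nu_k\le\|J\|_F^2$, (5) follows. $\square$

The estimate in [10, Theorem 2] contains positive parameters $\beta_k,\gamma_k,\nu_k$ that are not defined there. For the corrected method, Theorem 2 implies that estimate with $\beta_k=1$, $\gamma_k=1/n_k$ and the above $\nu_k$. We do not claim a gain proportional to $n_k$.

Comparing (1) with (4) locates the error in [10]. Its proof passes from membership in $\mathcal U_k$ to a decrease proportional to $\|r\|^2/\|J\|_F^2$. Membership supplies only $\|r_S\|^2/\|J_S\|_F^2$. Consistency cannot close this gap, because it compares Jacobian rows and does not bound the omitted residuals by the representative ones. With full-block scores there is no gap, and the loss $c_k$ disappears as well.

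## 4. Counterexamples

Each example satisfies (H1)–(H3), and even the two-point tangential cone condition on $\mathbb D$. Every selected block is a single row, so $\kappa_k=1$ and consistency holds with $\delta_k=0$. The partitions are the unique global K-means minimizers, and every iteration is well defined.

### 4.1. Failure on an Open Set of Starting Points

Write $z=(x,y,s)^T$, take $p=3$, and let $\Phi(z)=Az$ with

$$A=\begin{bmatrix}4&2&0\\4&-2&0\\2&0&0\\2&0&1\\2&0&-1\end{bmatrix}.$$

This matrix has full column rank, so $z^*=0$ is the only zero, and $\eta=0$. Let $\mathbb D$ be a closed ball about $0$ containing $z^{(0)}$. Each step is an orthogonal projection onto a subspace, so the iterates stay in $\mathbb D$.

The partition $\{1\},\{2\},\{3,4,5\}$ has K-means cost $2$. Any other partition into three blocks joins two rows at squared distance at least $8$, and so costs at least $4$. The representative of the third block is row 3, which is its centroid. This block is consistent too, with parameter $1/2$. The representative scores are

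$$d_1=\frac{(2x+y)^2}{5},\qquad d_2=\frac{(2x-y)^2}{5},\qquad d_3=x^2.$$

Suppose that $|y|>\frac32|x|$. Then

$$\max(d_1,d_2)=\frac{(2|x|+|y|)^2}{5}>2x^2=2d_3,$$

so $r_S\neq0$ and $3\notin\mathcal U_k$. The step therefore leaves $s$ unchanged and projects $(x,y)$ onto one of the lines $2x\pm y=0$. The image is nonzero, because $(x,y)$ is not parallel to $(2,\pm1)$. It thus satisfies $|y|=2|x|>\frac32|x|$ again.

By induction, $s$ never changes. Hence **no realization converges to $z^*$** from any starting point in the open set

$$\{(x,y,s):\ |y|>\tfrac32|x|,\ s\ne0\}.$$

Estimate (1) also fails, already at the first step. From $z^{(0)}=(0,t,1)^T$ with $t>0$, the ratio of squared errors is at least $1/(1+t^2)$. This tends to $1$ as $t\to0$, whereas the factor in (1) is a constant less than $1$.

Smoothness plays no role. Multiply $\phi_4$ by $1+\varepsilon$ wherever it is negative, with $0<\varepsilon<1/2$. The resulting map is nondifferentiable at $z^*$ and satisfies the cone condition with $\eta=\varepsilon$. For $t<1/4$, the runs from $(0,t,1)^T$ stay in the region $\phi_4>0$ and are unchanged.

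### 4.2. Failure for a Complementarity Problem

Take $p=2$ and

$$M=\operatorname{diag}(3,2,2,0),\qquad q=(-3,-2,-2,1)^T.$$

The unique solution is $z^*=(1,1,1,0)^T$. The Fischer–Burmeister components have the form $\phi_j(z)=f_j(z_j)$, with each $f_j$ smooth and strictly convex. Their slopes at $z^*$ are $-3,-2,-2,-1$.

Choose $a>0$ so small that every slope $s_j=f_j'(z_j)$ stays within ten percent of its value at $z^*$ on the box $\mathbb D=z^*+[-a,a]^4$. By the mean value theorem, the cone condition holds on $\mathbb D$ with $\eta=0.2/0.9=2/9$. Throughout $\mathbb D$, $|s_1|$ is strictly the largest of the $|s_j|$ and $|s_4|$ is strictly the smallest.

The Jacobian is diagonal, so a cluster $\tau$ costs $(1-1/|\tau|)\sum_{j\in\tau}s_j^2$. Put $Q=\sum_js_j^2$. Isolating row $i$ costs $\frac23(Q-s_i^2)$, and splitting the rows into two pairs costs $Q/2$. Since $s_1^2>Q/4$, the optimal partition is $\{1\},\{2,3,4\}$. For $j\in\{2,3,4\}$, the squared distance from row $j$ to the centroid $c$ of the second block is $s_j^2/3+\|c\|^2$. The representative of that block is therefore row 4.

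Start at $z^{(0)}=(1-a,\,1-a,\,1,\,0)^T$. Then $\phi_1>0$ and $\phi_4=0$, so only the first block is a candidate. The update is a Newton step for $f_1$. Since $f_1$ is decreasing and strictly convex, the first coordinate increases but stays strictly below $1$. The same situation therefore recurs forever. The second coordinate remains $1-a$, and the iterates do not converge to $z^*$.

Here $|\mathcal U_k|=1$ for all $k$. The example thus also refutes [10, Theorem 2], whether or not the inner data are recomputed.

### 4.3. Failure of Multi-Step Updates with Fixed Residuals

Take $p=3$ and

$$\Phi(z)=(z_1+z_2,\ z_2+z_3,\ z_3+z_1)^T$$

on $\mathbb D=[-1,1]^3$. The Jacobian is nonsingular, $z^*=0$ and $\eta=0$. All blocks are single rows, so the two scoring rules coincide.

At $z=\pm(1,1,1)^T$ the three scores are equal, and all blocks are candidates. With the residual held fixed, as in [10, Algorithm 2], the three corrections add up to $-2z$. The outer iterates alternate between $(1,1,1)^T$ and $-(1,1,1)^T$. Together with Section 4.2, this shows that neither of the two changes made in Theorem 2 suffices alone.

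## 5. Conclusions

The convergence theorems of [10] are false for the algorithms as published. For the unmodified single-step method, (H1)–(H3) give the estimate (4), which depends on how much of the residual the representative equations detect. Under the same assumptions, scoring whole blocks restores the full conclusion for every realization, without a consistency hypothesis or a loss for block size. The multi-step method then also converges linearly if its inner data are recomputed. We have not checked (H1)–(H3) for the grasping models of [10], and the counterexamples do not contradict the numerical results reported there.
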